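# Separating contagion from correlated shocks without instruments: sharp thresholds for spatial dynamic panels on a randomly occupied grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the nonparametric spatial weights of a dynamic panel can be learned from outcomes alone, with no model for the spatial correlation of the shocks. Units occupy the $n$ sites of a grid independently with a known probability, have on the order of $m\to\infty$ neighbours, and are observed for a fixed number of periods (at least four). The system is stable and stationary, with individual fixed effects and Lipschitz, finite-range weight functions. Shocks are independent over time and of the map, and are linear in independent innovations with bounded fourth moments. Their covariance may be any matrix with bounded absolute row sums and eigenvalues bounded away from zero. Under the spatial autoregressive (SAR) specification, a uniformly consistent estimator exists if and only if $m=o(n^{1/3})$. Under the matrix exponential specification, one exists if and only if $m=o(n^{1/2})$. Between the two thresholds, the SAR parameters can be narrowed to two candidates but not to one. The estimators exploit the response of outcome covariances to chance variation in local density.

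*JEL classification:* C14, C21, C23.

*Keywords:* Spatial dynamic panels, unknown spatial weights, correlated effects, matrix exponential, minimax lower bounds.

## 1. Introduction

This paper determines how many neighbours a unit can have before contagion becomes statistically inseparable from correlated shocks in a spatial dynamic panel data (SDPD) model without instruments. The starting point is Gupta, Qu and Zhang (2026). Following Pinkse, Slade and Brett (2002), they let the spatial weights be unknown functions of distance. They treat together the SAR model and the matrix exponential spatial specification (MESS) of LeSage and Pace (2007), and read their estimates for witch killings in Tanzania as evidence of imitation between villages.

Such a reading requires separating contagion from unobserved shocks that neighbours share. Their theory does so with exogenous regressors, a SAR or MESS model for the disturbances, and assumed rank conditions. Whether the separation survives without such aids is the concern of Manski (1993) and Gibbons and Overman (2012). Some restriction is unavoidable, since any outcome covariance produced by contagion could instead be the covariance of the shocks.

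Our identifying restriction is that the shock at a site does not depend on which sites are inhabited. Contagion passes through intermediaries, so it makes the covariance of two outcomes depend on who lives nearby. A shared shock does not. We observe a single map, so no pair is ever seen both with and without a given neighbour. Moreover, local densities vary less and less as neighbourhoods grow.

We find exactly when this variation stops being enough. Suppose that the $n$ sites of a grid are occupied independently with a known probability, the panel is short, stable and stationary, and the weight functions are Lipschitz with finite range. Suppose also that the shocks are serially independent, with a bounded and nondegenerate but otherwise unrestricted spatial covariance. Then the following holds uniformly over the parameter space as $m\to\infty$.

| Number of neighbours | SAR | MESS |
|---|---|---|
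| $m^3/n\to0$ | consistently estimable | consistently estimable |
| $m^2/n\to0$ but $m^3/n\not\to0$ | two candidates suffice, one does not | consistently estimable |
| $m^2/n\not\to0$ | no bounded list suffices | no bounded list suffices |

SAR and MESS are often treated as near substitutes, but their thresholds differ. The SAR model has a reflection symmetry that hides one bit of information from the first-order response to density. We show that MESS has no such symmetry.

The closest earlier idea is due to Graham (2008), who separates interactions from group effects by comparing variances across group sizes. Lee (2007), Rose (2017) and Kuersteiner, Prucha and Zeng (2023) develop related strategies, with a known peer structure and correlated effects at the group level. With unknown weights, de Paula, Rasul and Souza (2025) use exogenous covariates, and Niu and Xu (2026) use instruments. Growing neighbourhoods with known weights are studied by Lee (2004), who obtains the rate $\sqrt{n/m}$ under independent errors, and by Hayes and Levin (2024). Wang and Jadbabaie (2025) show that two-stage least squares with exogenous covariates is consistent when $m=o(\sqrt n)$. Our moments borrow the recentring device of Borusyak and Hull (2023).

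Our analysis differs from these studies in two respects. First, the weight functions and the shock covariance are both nonparametric, and no regressor is used. Second, our conditions are necessary and sufficient, with lower bounds that apply to all estimators. To our knowledge, these thresholds and the two-candidate regime are new.

Section 2 specifies the model, Section 3 constructs the estimators, Section 4 states the results, and Section 5 concludes. Regularity assumptions and proofs are in the appendix.

*Notation.* For a matrix $M$, $\|M\|$ is the Frobenius norm, $\|M\|_{\rm rc}$ is the largest absolute row or column sum, and $|M|$ is the entrywise absolute value. For a scalar $x$, $\langle x\rangle=\min\{1,|x|\}$. The divided difference $\{f(x)-f(y)\}/(x-y)$, equal to $f'(x)$ when $x=y$, is written $f[x,y]$.

## 2. Model specification

The sites form the torus $(\mathbb Z/L\mathbb Z)^2$, with $n=L^2$ and Euclidean distance $d_{ij}$. Site $i$ is occupied if $z_i=1$, which happens with probability $p$. Put $Z=\mathrm{diag}(z_i)$. The interaction radius is an integer $r$, and $m=r^2$, so a unit has about $\pi pm$ neighbours. For a function $g$ that vanishes on $[1,\infty)$, define

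$$W(g)=\{m^{-1}g(d_{ij}/r)\,\mathbf 1[i\ne j]\}.$$

Let $W_k=W(g_k)$ and $G_k=ZW_kZ$ for $k=1,2$. Outcomes are the stationary solution of

$$B_1Y_t=(\gamma I_n+B_2)Y_{t-1}+Z(\mathbf c+U_t),\qquad B_1^{-1}=f_1(G_1),\quad B_2=f_2(G_2), \tag{1}$$

where

$$\text{SAR: } f_1(x)=\frac1{1-x},\ \ f_2(x)=x;\qquad \text{MESS: } f_1(x)=e^x,\ \ f_2(x)=e^x-1 .$$

Outcomes at vacant sites are zero. The fixed effects $\mathbf c$ are arbitrary, and $U_t$ has an unknown covariance matrix $C$. We observe $z$ and $Y_0,\dots,Y_T$. The parameter is $\theta=(\gamma,g_1,g_2)$, and $\|\theta\|=|\gamma|+\sup|g_1|+\sup|g_2|$.

**Remark 1.** The outcome and lag channels are those of Gupta, Qu and Zhang (2026), up to the sign of $g_1$ and a shift of $\gamma$ under MESS. We have no regressors or time effects. Their disturbance model is replaced by a general $C$, which may be heteroskedastic, nonstationary in space and unrelated to distance. A SAR or MESS disturbance defined over all sites is covered. One that travels only through occupied sites depends on the map and is not covered.

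## 3. Estimation

### 3.1 Moment conditions

Fix an integer bandwidth $b$ with $8br<L$. Represent a difference of sites by its shortest vector $s=(s_1,s_2)$, and set

$$\chi(s)=\Big(1-\frac{|s_1|}{br}\Big)_+\Big(1-\frac{|s_2|}{br}\Big)_+,\qquad e_u(s)=e^{\mathrm ius_1/r},\qquad \eta_k=\frac{z_k-p}{1-p}.$$

Let $\mathcal N_i=\{k:|k-i|_\infty\le2br\}$. For real frequencies $u,v$, define the $n\times n$ matrices

$$\begin{aligned}
P_0(u)_{ij}&=\chi(j-i)\,\mathrm{Re}\,e_u(j-i),\\
P_1(u,v)_{ij}&=\chi(j-i)\,\mathrm{Re}\sum_{k\in\mathcal N_i}e_u(k-i)\,\eta_k\,e_v(j-k),\\
P_2(u)_{ij}&=P_0(u)_{ij}\sum_{\{k,l\}\subset\mathcal N_i}\eta_k\eta_l .
\end{aligned}$$

The last sum is over unordered pairs of distinct sites. As in Russo's (1981) formula, weighting by $\eta_k$ differentiates an expectation with respect to the occupation probability of site $k$.

For $h=0,1,2$, let $Q_h(P)=(np)^{-1}\Delta Y_3'P\,\Delta Y_{3-h}$, where $\Delta Y_t=Y_t-Y_{t-1}$. Apply $Q_h$ to each block of one of the arrays

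$$(I_n),\qquad
\begin{pmatrix}P_0(u)&P_1(u,v)\\0&P_0(v)\end{pmatrix},\qquad
\begin{pmatrix}P_0(u)&P_1(u,u)&P_2(u)\\0&P_0(u)&P_1(u,u)\\0&0&P_0(u)\end{pmatrix}.$$

We call these the arrays of order $q=0,1,2$, and write $\mathsf Q_h$ for the resulting $(q+1)\times(q+1)$ matrix. Let $J$ be the matrix of that size with ones on the diagonal and first superdiagonal, and zeros elsewhere. Define

$$\hat V_h=\mathsf Q_hJ^{-1},\qquad \hat A=\hat V_2\hat V_1^{-1},\qquad \hat\Omega=\hat A\hat V_0-\hat V_1. \tag{2}$$

This is the lagged-difference calculation of Anderson and Hsiao (1981), carried out on triangular matrices, which encode derivatives and divided differences (Higham, 2008). We extract the following statistics, setting any undefined one to zero.

- Order 0: $\hat\gamma=\hat A$ and $\hat\sigma^2=\hat\Omega$.
- Order 1: $\hat a(u)=\hat A_{11}$, $\hat F_0(u)=\hat\Omega_{11}/\hat\sigma^2$ and $\hat F_1(u,v)=\hat\Omega_{12}/\hat\sigma^2$.
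- Order 2: $\hat F_2(u)=\hat\Omega_{13}/\hat\sigma^2$.

To describe their targets, let $\sigma^2=\mathrm{tr}(C)/n$ and

$$x_k(u)=\frac pn\sum_{i\ne j}W_{k,ij}\,e_u(j-i)\quad(k=1,2),\qquad x_3(u)=\frac pn\sum_{i\ne j}C_{ij}\chi(j-i)e_u(j-i).$$

These numbers are real. Put

$$F(u;\tau)=f_1(\tau x_1(u))^2\{1+\tau x_3(u)/\sigma^2\}.$$

This is approximately the normalised spatial spectrum of the reduced-form innovation when density is multiplied by $\tau$. The targets are $\gamma$, $\sigma^2$, and

$$\begin{gathered}
a(u)=f_1(x_1(u))\{\gamma+f_2(x_2(u))\},\qquad F_0(u)=F(u;1),\qquad F_2(u)=\tfrac12\partial_\tau^2F(u;1),\\
F_1(u,v)=H\big(x_1(u),x_1(v);F_0(u),F_0(v)\big),
\end{gathered}$$

where

$$H(x,y;F,F')=y\,f_1[x,y]\Big\{\frac{F}{f_1(x)}+\frac{F'}{f_1(y)}\Big\}+F'\frac{f_1(x)}{f_1(y)}-f_1(x)f_1(y). \tag{3}$$

In particular, $F_1(u,u)=\partial_\tau F(u;1)$.

### 3.2 First-order estimation

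Let $\tilde g(u)=p\int_{\mathbb R^2}g(|s|)e^{\mathrm ius_1}ds$. Since $g(|s|)$ is radial, $\tilde g$ determines $g$. Enumerate the rationals as $u_1,u_2,\dots$ with $|u_j|\le j$, and define

$$\begin{aligned}
\mathcal D_1(\theta)={}&\langle\hat\gamma-\gamma\rangle+\sum_j2^{-j}\big\langle\hat a(u_j)-f_1(\tilde g_1(u_j))\{\gamma+f_2(\tilde g_2(u_j))\}\big\rangle\\
&+\sum_{j,l}2^{-j-l}\big\langle\hat F_1(u_j,u_l)-H\big(\tilde g_1(u_j),\tilde g_1(u_l);\hat F_0(u_j),\hat F_0(u_l)\big)\big\rangle .
\end{aligned}$$

This criterion is enough under MESS. Under SAR, (3) reduces to

$$H(x,y;F,F')=FF'-F-\{F-f_1(x)\}\{F'-f_1(y)\}. \tag{4}$$

The right side is unchanged when the multiplier $f_1$ is reflected about the spectrum, $f_1\mapsto2F-f_1$, at every frequency.

### 3.3 Second-order estimation

The second-order moment resolves the reflection. At frequency $u$, put

$$S_0=F_0(u)-1,\qquad S_1=F_1(u,u)-S_0,\qquad S_2=F_2(u)-S_1 .$$

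Lemma 2 shows that, under SAR,

$$\frac1{1-x_1(u)}=F_0(u)-\sqrt[3]{\frac{S_2-3S_0S_1+2S_0^3}{2}}, \tag{5}$$

with the real cube root. Let $\hat x(u)$ solve the sample version of (5), and put

$$\mathcal D_2(\theta)=\mathcal D_1(\theta)+\sum_j2^{-j}\langle\hat x(u_j)-\tilde g_1(u_j)\rangle .$$

The accuracy of the order-$q$ moments will be

$$\epsilon_q=\sqrt{(b^2m)^{q+1}/n}+1/m+1/b .$$

**Algorithm 1.** All minimisations are over the compact set $\Theta$ of Assumption B1.

1. Compute the statistics of Section 3.1.
2. Let $\hat\theta_1$ minimise $\mathcal D_1$. This is the MESS estimator.
3. Let $\hat\Theta=\{\theta:\mathcal D_1(\theta)\le\mathcal D_1(\hat\theta_1)+(\epsilon_1+1/r)^{1/2}\}$, and let $\hat\theta_1^{*}$ be a point of $\hat\Theta$ farthest from $\hat\theta_1$. The two SAR candidates are $\hat\theta_1$ and $\hat\theta_1^{*}$.
4. Let $\hat\theta_2$ minimise $\mathcal D_2$. This is the SAR estimator.

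## 4. Asymptotic properties

Two conditions drive the results. Conditions on the weights and shocks are in Appendix B.

**Assumption 1 (Sample size).** $T\ge3$ is fixed. The radius $r<L/2$ is known, and $r\to\infty$ as $n\to\infty$.

**Assumption 2 (Random map).** The $z_i$ are independent Bernoulli variables with a fixed, known mean $p\in(0,1)$. They are independent of the shocks.

Let $\mathcal P_n$ be the set of all models (1), of the given specification, that satisfy Assumptions 1, 2, B1 and B2. A list of estimators $\hat\theta^{(1)},\dots,\hat\theta^{(k)}$ is *uniformly consistent* if, for every $\delta>0$,

$$\sup_{\mathcal P_n}\Pr\big(\min_j\|\hat\theta^{(j)}-\theta\|>\delta\big)\to0 .$$

A single estimator is the case $k=1$. Contagion is *uniformly detectable* if, for every $\delta>0$, some test of $g_1=0$ against $\sup|g_1|\ge\delta$ has both error probabilities tending to zero uniformly over $\mathcal P_n$.

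### 4.1 Thresholds for the weight functions

**Theorem 4.1 (SAR).** Under Assumptions 1, 2, B1 and B2, the following are equivalent:

(i) $m^3/n\to0$;

(ii) $\theta$ has a uniformly consistent estimator;

(iii) contagion is uniformly detectable.

Under (i), $\hat\theta_2$ is uniformly consistent whenever $b\to\infty$ and $(b^2m)^3/n\to0$.

**Theorem 4.2 (MESS).** Under Assumptions 1, 2, B1 and B2, the following are equivalent:

(i) $m^2/n\to0$;

(ii) $\theta$ has a uniformly consistent estimator;

(iii) contagion is uniformly detectable.

Under (i), $\hat\theta_1$ is uniformly consistent whenever $b\to\infty$ and $(b^2m)^2/n\to0$.

The next result describes what remains learnable beyond the SAR threshold.

**Theorem 4.3.** Let Assumptions 1, 2, B1 and B2 hold.

(i) Under SAR, if $m^2/n\to0$, the pair $\hat\theta_1,\hat\theta_1^{*}$ is uniformly consistent for $b$ as in Theorem 4.2.

(ii) Under either specification, if $m^2/n\not\to0$, no list of fixed length is uniformly consistent.

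**Remark 2.** The lower bounds in Lemmas 4 and 5 hold for every $T$. If $T$ grows, uniform consistency still requires $m^3/(nT)\to0$ under SAR and $m^2/(nT)\to0$ under MESS. Cutting off the weights at a fixed quantile of all distances, as in the numerical work of Gupta, Qu and Zhang (2026), makes $m$ proportional to $n$. In our model such a design requires $T/n^2\to\infty$ under SAR and $T/n\to\infty$ under MESS. We do not prove that these conditions suffice.

### 4.2 The total spillover

The expected row sum of $G_1$ at an occupied site is $\lambda=x_1(0)$. It is the analogue of the usual SAR coefficient, and $\hat\lambda=\hat x(0)$ estimates it in closed form. Write $\|M\|_*=\max_i\sum_j|M_{ij}|e^{d_{ij}/r}$.

**Theorem 4.4.** Consider the SAR models in $\mathcal P_n$ whose shock covariance decays exponentially, in the sense that $\|C\|_*\le K_0$ with $K_0$ as in Appendix B.

(i) Suppose $m^3(\log n)^6/n\to0$. Replace $\chi(s)$ by $\mathbf 1[|s|_\infty<br]$ and take $b=\lceil K_1\log n\rceil$ for a large constant $K_1$. Then, uniformly over these models,

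$$\hat\lambda-\lambda=O_p\big((m^3/n)^{1/6}\log n+m^{-1/3}\big).$$

(ii) There is $c>0$ such that, for large $n$, every estimator of $\lambda$ errs by at least $c\min\{1,(m^3/n)^{1/6}\}$ with probability at least $1/4$ under one of these models.

When $m\ge n^{1/5}$ and the condition in (i) holds, the minimax rate is therefore $(m^3/n)^{1/6}$, up to a logarithm. The exponent comes from the cube root in (5). Similar exponents arise in parametric models with singular information (Rotnitzky et al., 2000).

**Remark 3.** Sign restrictions can resolve the reflection. If $\lambda\ge0$ and $C$ has nonnegative entries, then $F_0(0)\ge f_1(\lambda)$. Equation (4) then determines $\lambda$ from first-order moments, so $m^2/n\to0$ suffices for estimating it.

## 5. Conclusion

On a randomly occupied grid, a short panel of outcomes separates contagion from map-independent correlated shocks exactly when $m=o(n^{1/3})$ under SAR and $m=o(n^{1/2})$ under MESS. Our consistency proofs for the whole weight functions use compactness and give no rate, and we have not studied finite-sample performance. Time effects, row-normalised weights, clustered maps and the exact boundary for growing $T$ remain open.

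## Appendix A. Notations and definitions

Constants $K$ depend only on $p$ and on the constants $\rho,K_0$ of Appendix B. Throughout, $n$ is large.

**Differences.** For a function $\varphi$ of $z$, let $\nabla_k\varphi=\varphi|_{z_k=1}-\varphi|_{z_k=0}$. The Efron–Stein (1981) inequality gives $\mathrm{Var}\,\varphi\le\sum_k\mathrm E(\nabla_k\varphi)^2$. We apply it to matrices entry by entry. Fixing the value of one $z_k$ multiplies an $L^2$ norm by at most $K$.

**Invariant matrices.** A matrix is *invariant* if it is symmetric and its $(i,j)$ entry depends only on $j-i$. Invariant matrices form a commutative algebra. If $[M]$ denotes the Euclidean norm of a row, Young's inequality gives $[M_1M_2]\le[M_1]\,\|M_2\|_{\rm rc}$. Also,

$$\|W(g)\|_*\le K\sup|g|,\qquad [W(g)]\le K\sup|g|/\sqrt m. \tag{A1}$$

The norm $\|\cdot\|_*$ is submultiplicative, and it dominates $\|\cdot\|_{\rm rc}$ on symmetric matrices.

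**Series.** In noncommuting letters $X_1,X_2,X_3$, define

$$\begin{gathered}
\mathbf a=f_1(X_1)\{\gamma+f_2(X_2)\},\qquad \tilde{\mathbf a}=\{\gamma+f_2(X_2)\}f_1(X_1),\\
\boldsymbol\omega=f_1(X_1)(\sigma^2+X_3)f_1(X_1),\qquad \mathbf v=\sum_{s\ge0}\mathbf a^s\boldsymbol\omega\,\tilde{\mathbf a}^s,\\
\Phi_0=2\mathbf v-\mathbf a\mathbf v-\mathbf v\tilde{\mathbf a},\qquad \Phi_1=-(1-\mathbf a)^2\mathbf v,\qquad \Phi_2=\mathbf a\Phi_1 .
\end{gathered}$$

Since $\mathbf v-\mathbf a\mathbf v\tilde{\mathbf a}=\boldsymbol\omega$,

$$\mathbf a\Phi_0-\Phi_1=\boldsymbol\omega. \tag{A2}$$

Put $W_3=C-\sigma^2I_n$ and $G_3=ZW_3Z$. Given $z$, (1) is a stationary vector autoregression, so

$$V_h:=\mathrm E(\Delta Y_3\Delta Y_{3-h}'\mid z)=\Phi_h(G_1,G_2,G_3)Z .$$

**Walks.** Each $\Phi_h$ is a sum of words $w=X_{k_1}\cdots X_{k_\ell}$, $\ell\ge0$, with coefficients $\phi_w$. No word contains $X_3$ twice. The $(i,j)$ entry of $G_{k_1}\cdots G_{k_\ell}Z$ is a sum over walks $i=i_0,\dots,i_\ell=j$. Each walk contributes $z_{i_0}\cdots z_{i_\ell}$ times its *weight* $\prod_s(W_{k_s})_{i_{s-1}i_s}$.

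## Appendix B. Regularity assumptions

Fix $K_0\ge3$ and $\rho\in(0,1)$, and write $\|g\|_1=\int_{\mathbb R^2}|g(|s|)|\,ds$.

**Assumption B1.** The parameter lies in the set $\Theta$ of all $(\gamma,g_1,g_2)$ such that:

(i) $g_1$ and $g_2$ are $K_0$-Lipschitz and vanish on $[1,\infty)$;

(ii) under SAR, $\|g_1\|_1\le\rho$;

(iii) $f_1(\|g_1\|_1)\{|\gamma|+f_2(\|g_2\|_1)\}\le\rho$.

**Assumption B2.** $U_t=\Lambda E_t$ for a nonrandom matrix $\Lambda$. The entries of $E_t$ are independent across coordinates and time, with mean zero, variance one and fourth moments at most $K_0$. The matrix $C=\Lambda\Lambda'$ has $\|C\|_{\rm rc}\le K_0$ and smallest eigenvalue at least $1/K_0$.

Assumption B2 is a disturbance model of the kind used by Kelejian and Prucha (2007). The set $\Theta$ is compact by the Arzelà–Ascoli theorem. Comparing sums with integrals gives, for $k=1,2$,

$$\|W_k\|_{\rm rc}\le\|g_k\|_1+K/r,\qquad |x_k(u)-\tilde g_k(u)|\le K(1+|u|)/r. \tag{B1}$$

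Let $\nu_k=\|g_k\|_1+\kappa$ for $k=1,2$, and $\nu_3=2K_0$. Choose the constant $\kappa\in(0,1)$ so small that, throughout $\Theta$,

$$f_1(e^\kappa\nu_1)\{|\gamma|+f_2(e^\kappa\nu_2)\}\le(1+\rho)/2,$$

and, under SAR, $e^\kappa\nu_1\le(1+\rho)/2$. Then $\|W_k\|_{\rm rc}\le\nu_k$ and $|x_k(u)|\le\nu_k$ for $k=1,2,3$. Since $f_1$ and $f_2$ have nonnegative Taylor coefficients, summing a geometric series gives

$$\sum_w|\phi_w|\,\nu_w\,e^{\kappa\ell}\le K,\qquad\text{where } \nu_w=\nu_{k_1}\cdots\nu_{k_\ell}. \tag{B2}$$

## Appendix C. Lemmas and theorems

### C.1 Key lemmas

For the arrays of order 0, 1 and 2 respectively, let

$$\mathsf X_k=0,\qquad \mathsf X_k=J\,\mathrm{diag}(x_k(u),x_k(v)),\qquad \mathsf X_k=x_k(u)J .$$

A word evaluated at $\mathsf X$ has norm at most $K(\ell+1)^2\nu_w$, so all the series above converge at $\mathsf X$.

**Lemma 1.** For the array of order $q$, $\mathrm E\|\hat V_h-\Phi_h(\mathsf X)\|\le K\epsilon_q$. With the taper and covariance class of Theorem 4.4, the term $1/b$ in $\epsilon_q$ may be replaced by $e^{-\kappa b/4}$.

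*Proof.* **Variance.** Let $P$ be $P_0$, $P_1$ or $P_2$, let $d\le q$ be its index, and put $\bar m=b^2m$. Treat $I_n$ like $P_0$. Each row of $P$ has at most $K\bar m$ nonzero entries, and each entry has $L^2$ norm at most $K\bar m^{d/2}$.

Given $z$, each $\Delta Y_t$ is a linear function of the innovations, with squared operator norm at most $\|V_0\|_{\rm rc}\le K$. A quadratic form with matrix $M$ in these innovations has variance at most $K\|M\|^2$. Hence

$$\mathrm E\,\mathrm{Var}(Q_h(P)\mid z)\le Kn^{-2}\,\mathrm E\|P\|^2\le K\bar m^{d+1}/n .$$

Next consider $\varphi=\mathrm E(Q_h(P)\mid z)=(np)^{-1}\sum_{ij}P_{ij}(V_h)_{ij}$. Let $\bar V_{ij}$ be the total absolute weight of walks from $i$ to $j$, summed over words with coefficients $|\phi_w|$. Let $\bar V_{ij}^k$ be the part due to walks that visit $k$. By (B2), $\sum_j\bar V_{ij}\le K$ and $\sum_{ij}\bar V^k_{ij}\le K$. Moreover,

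$$np\,|\nabla_k\varphi|\le\sum_{ij}|\nabla_kP_{ij}|\,\bar V_{ij}+\sum_{ij}\big|P_{ij}|_{z_k=0}\big|\,\bar V_{ij}^k .$$

The difference $\nabla_kP_{ij}$ vanishes unless $d\ge1$ and $i\in\mathcal N_k$, and its $L^2$ norm is at most $K\bar m^{(d-1)/2}$. By Minkowski's inequality, $\nabla_k\varphi$ has $L^2$ norm at most $K\bar m^{(d+1)/2}/n$. Efron–Stein gives $\mathrm{Var}\,\varphi\le K\bar m^{d+1}/n$.

**Mean.** The expectation of $Q_h(P)$ is linear in $C$ and is unchanged when $C$ is translated on the torus. We may therefore replace $C$ by its average over translations. This preserves $\sigma^2$, $x_3$ and the bounds on $C$. All three $W_k$ are now invariant with zero diagonal, and we may fix the starting site $i$.

For a set $S$ of sites, write $z_S=\prod_{k\in S}z_k$. For $k\ne l$,

$$\mathrm E\,z_S=p^{|S|},\qquad \mathrm E\,z_S\eta_k=p^{|S|}\mathbf 1[k\in S],\qquad \mathrm E\,z_S\eta_k\eta_l=p^{|S|}\mathbf 1[k,l\in S]. \tag{C1}$$

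A walk of length $\ell$ therefore contributes at most $(\ell+1)^2$ times its absolute weight to $\mathrm E\,Q_h(P)$. Two classes of walks are negligible.

(a) By (B2), words with $\ell>b/2$ contribute at most $Ke^{-\kappa b/4}$.

(b) Suppose a walk of nonzero weight repeats a site. The loop between the two visits has at least two steps, so one of them uses $W_1$ or $W_2$. That step is determined by the other steps of the loop and has absolute weight at most $K_0/m$. Since $\nu_1,\nu_2\ge\kappa$, such walks have total absolute weight at most $K\ell^2\nu_w/m$. By (B2), they contribute at most $K/m$.

For $P=I_n$ only the empty word remains, which settles order 0.

Otherwise, take a walk with distinct sites, $\ell\le b/2$ and $\chi(j-i)\ne0$. All its steps, except a possible $W_3$ step, have length at most $r$. Every site is thus within $br/2$ of $i$ or of $j$, and lies in $\mathcal N_i$. Since $8br<L$, the phases $e_u$ and $e_v$ factor over the steps.

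By (C1), this walk contributes its weight times $p^\ell\chi(j-i)$ times the real part of:

- for $P_0(u)$, the product of $e_u$ over the steps;
- for $P_1(u,v)$, the sum over $s=0,\dots,\ell$ of the product with $e_u$ on the first $s$ steps and $e_v$ on the rest;
- for $P_2(u)$, $\binom{\ell+1}2$ times the product of $e_u$ over the steps.

These formulas also hold, trivially, when $\chi(j-i)=0$.

Let $s^*$ be the $W_3$ step, or zero if there is none. Replacing $\chi(j-i)$ by $\chi(s^*)$ changes it by at most $2\ell/b$, at a total cost of $K/b$. With the indicator taper, the two differ only if $|s^*|_\infty\ge br/2$, and the cost is $Ke^{-b/2}$ when $\|C\|_*\le K_0$.

Now extend the resulting formula to all walks, at the costs in (a) and (b). The sums over steps factor, and a step of type $k$ yields $x_k(u)$ or $x_k(v)$. The three expressions above become the entries of $\mathsf X_{k_1}\cdots\mathsf X_{k_\ell}J$, a product containing $\ell+1$ copies of $J$. Summing over words gives $\mathrm E\,\mathsf Q_h=\Phi_h(\mathsf X)J$ up to the stated errors. ∎

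**Lemma 2.** The errors of $\hat\gamma$, $\hat a$, $\hat F_0$ and $\hat F_1$ satisfy $\mathrm E\langle\text{error}\rangle\le K\epsilon_1$, and the error of $\hat F_2$ satisfies $\mathrm E\langle\text{error}\rangle\le K\epsilon_2$. Under SAR, (5) holds and $\mathrm E\langle\hat x(u)-x_1(u)\rangle\le K\epsilon_2^{1/3}$. In the setting of Theorem 4.4(i), these bounds hold at frequency zero with $1/b$ replaced by $e^{-\kappa b/4}$.

*Proof.* Let $\bar C$ be the translation average of $C$, and let $\mathcal B$ be a square with $br$ sites on each side. Then

$$\sigma^2+x_3(u)=(1-p)\sigma^2+\frac p{|\mathcal B|}\sum_{i,j\in\mathcal B}\bar C_{ij}\,e_u(j-i)\ge1/K_0 .$$

With the indicator taper and $u=0$, the lower bound is $1/K_0-K_0e^{-b}$.

The matrix $\Phi_1(\mathsf X)$ is bounded and triangular. Its diagonal entries have the form

$$-\frac{1-a}{1+a}\,f_1(x_1)^2(\sigma^2+x_3),\qquad |a|\le\frac{1+\rho}2,$$

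with $x_1=x_3=0$ and $a=\gamma$ at order 0. Its inverse is therefore bounded. By $\Phi_2=\mathbf a\Phi_1$ and (A2), the maps in (2) send $\Phi_h(\mathsf X)$ to $\mathbf a(\mathsf X)$ and $\boldsymbol\omega(\mathsf X)$. They are Lipschitz on a neighbourhood of fixed size, so Lemma 1 gives the error bounds once we identify the entries.

At order 0 the entries are $\gamma$ and $\sigma^2$. At order 2, $\boldsymbol\omega(\mathsf X)/\sigma^2=F(u;J)$, whose $(1,3)$ entry is $F_2(u)$. At order 1, write $x=x_1(u)$, $y=x_1(v)$, $F=F_0(u)$ and $F'=F_0(v)$. Then

$$f_1(\mathsf X_1)=\begin{pmatrix}f_1(x)&y\,f_1[x,y]\\0&f_1(y)\end{pmatrix},\qquad
I+\frac{\mathsf X_3}{\sigma^2}=\begin{pmatrix}F/f_1(x)^2&F'/f_1(y)^2-1\\0&F'/f_1(y)^2\end{pmatrix}.$$

Multiplying out $\boldsymbol\omega(\mathsf X)/\sigma^2$ gives $F$ and $F'$ on the diagonal and (3) above it. Also $\mathbf a(\mathsf X)_{11}=a(u)$.

For SAR, put $\alpha=x/(1-x)$ and $\beta=\{x+x_3(u)/\sigma^2\}/(1-x)^2$. Direct calculation gives

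$$\frac{F(u;1+s)-1}{1+s}=\frac\alpha{1-\alpha s}+\frac\beta{(1-\alpha s)^2}.$$

The first three Taylor coefficients of the left side are $S_0,S_1,S_2$. Hence

$$S_0=\alpha+\beta,\qquad S_1=\alpha^2+2\alpha\beta,\qquad S_2=\alpha^3+3\alpha^2\beta,$$

and $S_2-3S_0S_1+2S_0^3=2\beta^3$. Since $1/(1-x)=1+\alpha=F_0(u)-\beta$, equation (5) follows. The bound for $\hat x$ holds because the cube root is Hölder continuous with exponent $1/3$ and $1/(1-x)\ge1/2$. ∎

The next lemma is the source of the difference between the two specifications.

**Lemma 3.** Fix real numbers $F_u$ and $H_{uv}$ for $u,v\in\mathbb Q$. Consider the equations

$$H(\tilde g(u),\tilde g(v);F_u,F_v)=H_{uv}\qquad\text{for all }u,v\in\mathbb Q .$$

Among the functions $g$ allowed for $g_1$ by Assumption B1, they have at most two solutions under SAR and at most one under MESS.

*Proof.* Each $\tilde g$ is entire, has exponential type, and tends to zero along the real axis.

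Under SAR, equation (4) with $u=v$ leaves at most two values for $\tilde g(u)$. Three distinct entire functions take three distinct values at some rational point. There are therefore at most two solutions.

For MESS we use a form of Borel's classical lemma on exponentials:

> If $\ell_1,\dots,\ell_k$ are entire functions of finite order and no difference $\ell_i-\ell_j$, $i\ne j$, is a polynomial, then the $e^{\ell_j}$ are linearly independent over the field of meromorphic functions of finite order.

To prove it, take a shortest nontrivial relation, divide by its last term and differentiate. The result is a shorter relation, so all its coefficients vanish. Thus the ratio of any two terms of the original relation is constant, and some $e^{\ell_i-\ell_j}$ has finite order. Hadamard's factorisation theorem then makes $\ell_i-\ell_j$ a polynomial, a contradiction.

Now suppose that $x=\tilde g$ and $x^*=\tilde g^*$ come from distinct MESS solutions. Interchanging them if necessary, we may assume

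$$x\not\equiv0,\qquad x^*\not\equiv x/2,\qquad x^*\not\equiv3x/2. \tag{C2}$$

Since $H(x,x;F,F)=(2x+1)F-e^{2x}$, the equation with $u=v$ forces

$$F_u=\frac{e^{2x(u)}-e^{2x^*(u)}}{2\{x(u)-x^*(u)\}} \tag{C3}$$

whenever $x(u)\ne x^*(u)$. Fix a rational $v$ with $y=x(v)\ne0$, and let $y^*=x^*(v)$. By (3),

$$H(x,y;F_u,F_v)=\frac y{x-y}\big\{F_u(1-e^{y-x})+F_v(e^{x-y}-1)\big\}+(F_ve^{-y}-e^y)e^x .$$

The same formula holds for $(x^*,y^*)$, with the first term absent if $x^*\equiv0$.

Substitute (C3) and equate the two expressions. The identity holds for all rational $u$ outside a discrete set, so it holds between meromorphic functions of $u$. It is a linear relation, with coefficients rational in $x$ and $x^*$, among the exponentials of

$$0,\quad x,\quad x^*,\quad 2x,\quad 2x^*,\quad 2x-x^*,\quad 2x^*-x .$$

By (C2) and $x\not\equiv x^*$, the last exponent differs from all the others. Its coefficient is

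$$\frac{ye^y}{2(x-y)(x-x^*)}\not\equiv0 .$$

The relation therefore remains nontrivial after equal exponents are collected. Any nonzero difference of exponents tends to zero on the real axis, so it is not a polynomial. This contradicts Borel's lemma. ∎

For the lower bounds, let $\mathbb P(g,C)$ be the law of the data when $\theta=(0,g,0)$, $\mathbf c=0$ and $U_t\sim N(0,C)$. Given $z$, the $Y_t$ are then independent and identically distributed. Assumption B2 holds whenever $\|C-I_n\|_*\le1/2$. We use the standard Kullback–Leibler bound

$$\mathrm{KL}\big(N(0,\Gamma),N(0,\Gamma^*)\big)\le K\|\Gamma-\Gamma^*\|^2, \tag{C4}$$

which holds when all eigenvalues lie in a fixed compact subset of $(0,\infty)$. Below, $\delta_0>0$ is a sufficiently small constant.

**Lemma 4 (SAR).** Suppose $\sup|g|\le\delta_0$ and $\sup|g^*|\le\delta_0$. There are invariant matrices $C$ and $C^*$, both within $1/2$ of $I_n$ in $\|\cdot\|_*$, such that

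$$\mathrm{KL}\big(\mathbb P(g,C),\mathbb P(g^*,C^*)\big)\le K\,\frac{nT}{m^3}\,\sup|g-g^*|^6 .$$

*Proof.* Let $W=W(g)$, $D=W(g)-W(g^*)$ and $R=\sum_{\ell\ge0}(ZW)^\ell Z$. Write $R=\bar R+\tilde R$, where $\bar R=\mathrm ER$ is invariant. Choose

$$N=-\tfrac12D(I_n+\bar RD)^{-1},\qquad C=I_n-W+N .$$

Under $\mathbb P(g,C)$ we have $Y_t=RU_t$. Since $Z(I_n-W)R=Z$, the residual computed with $g^*$ is

$$Z\{I_n-W(g^*)\}Y_t=Z(I_n+DR)U_t .$$

On the occupied sites this is an invertible transformation of $Y_t$. Using also $R(I_n-W)R=R$, its conditional covariance is

$$\Gamma=Z\{C+2D+DRN+NRD+DRD+DRNRD\}Z .$$

The terms in braces that are linear in $\tilde R$ are $D\tilde R\,(N+\tfrac12D+N\bar RD)$ and its transpose. They vanish by the choice of $N$. Let $C^*$ be the expectation of the matrix in braces. Then

$$\Gamma=Z\{C^*+\Xi-\mathrm E\,\Xi\}Z,\qquad\text{where }\Xi=D\tilde RN\tilde RD .$$

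By (A1), $C$ and $C^*$ are within $K\delta_0$ of $I_n$ in $\|\cdot\|_*$. Under $\mathbb P(g^*,C^*)$, the same residual has covariance $ZC^*Z$. Apply (C4) on the occupied sites, where both covariances have eigenvalues near one. In view of (A1), it remains to show that $\mathrm E\|\Xi-\mathrm E\,\Xi\|^2\le Kn[D]^6$.

Let $\Pi=(I_n-|W|)^{-1}$. Splitting a walk at its first visit to $k$ gives $|\nabla_kR_{ij}|\le\Pi_{ik}\Pi_{kj}$. Let $\zeta_l$ be column $l$ of the mean-zero matrix $D\tilde RN$. By Efron–Stein, Young's inequality and $[N]\le K[D]$,

$$\mathrm E\|\zeta_l\|^2\le\sum_{i,k}(|D|\Pi)_{ik}^2\,(\Pi|N|)_{kl}^2\le K[D]^4 .$$

Next,

$$\nabla_k\Xi=(D\tilde RN)|_{z_k=0}\,(\nabla_kR)D+D(\nabla_kR)\,(N\tilde RD)|_{z_k=1}.$$

Row $l$ of $(\nabla_kR)D$ has norm at most $K\Pi_{lk}[D]$. The first term therefore has Frobenius norm at most $K[D]\sum_l\Pi_{lk}\|\zeta_l\|$, evaluated at $z_k=0$. The transpose of the second term obeys the same bound at $z_k=1$. Since $\sum_l\Pi_{lk}\le K$, Minkowski's inequality gives $\mathrm E\|\nabla_k\Xi\|^2\le K[D]^6$. A second application of Efron–Stein completes the proof. ∎

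**Lemma 5 (SAR and MESS).** Suppose $\sup|g|\le\delta_0$. There is an invariant matrix $C_g$ with $\|C_g-I_n\|_*\le1/2$ such that

$$\mathrm{KL}\big(\mathbb P(0,I_n),\mathbb P(g,C_g)\big)\le K\,\frac{nT}{m^2}\,\sup|g|^4 .$$

*Proof.* Under either specification, $f_1(x)^{-2}=1-2x+x^2\psi(x)$ with $\psi$ entire. Put $W=W(g)$, $\Psi=Z\psi(ZWZ)Z$ and

$$C_g=I_n-2W+W(\mathrm E\Psi)W .$$

By (A1), $\|C_g-I_n\|_*\le K\delta_0$. The residual $f_1(ZWZ)^{-1}Y_t$ has conditional covariance $Z(I_n-2W+W\Psi W)Z$ under the first law and $ZC_gZ$ under the second.

Only walks through $k$ enter $\nabla_k\Psi$. If $\psi_\ell$ are the Taylor coefficients of $\psi$, then

$$\sum_{ij}|\nabla_k\Psi_{ij}|\le\sum_\ell(\ell+1)|\psi_\ell|\,\|W\|_{\rm rc}^\ell\le K .$$

Hence $\|W(\nabla_k\Psi)W\|\le K[W]^2$, and Efron–Stein gives $\mathrm E\|W(\Psi-\mathrm E\Psi)W\|^2\le Kn[W]^4$. Now apply (C4) and (A1). ∎

### C.2 Proof of theorems

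*Proof of Theorems 4.1–4.3.*

**Sufficiency.** If $m^{q+1}/n\to0$, we can choose $b\to\infty$ with $(b^2m)^{q+1}/n\to0$. Any such choice gives $\epsilon_q\to0$ and, eventually, $8br<L$.

Take any sequence of models in $\mathcal P_n$, with parameters $\theta_n$. It suffices to prove consistency along a further subsequence of every subsequence. By compactness and a diagonal argument, we may assume that $\theta_n\to\theta^0\in\Theta$ and that $\sigma^2$ and every $x_3(u_j)$ converge.

By Lemma 2 and (B1), every statistic entering $\mathcal D_q$ converges in probability. The terms of $\mathcal D_q$ are bounded and have summable weights. Hence $\mathcal D_q$ converges in probability, uniformly on $\Theta$, to a continuous function $\mathcal D_q^\infty$ with $\mathcal D_q^\infty(\theta^0)=0$.

At any zero of $\mathcal D_1^\infty$ we have $\gamma=\gamma^0$, and $g_1$ solves the equations of Lemma 3. Given $g_1$, the terms involving $a$ determine $\tilde g_2$ on $\mathbb Q$, because $f_1>0$ and $f_2$ is injective. They therefore determine $g_2$. So $\mathcal D_1^\infty$ has exactly one zero under MESS and at most two under SAR.

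Under SAR, the extra term in $\mathcal D_2^\infty$ forces $\tilde g_1=\tilde g_1^0$, so $\mathcal D_2^\infty$ has exactly one zero. Since $\Theta$ is compact, $\hat\theta_1$ under MESS and $\hat\theta_2$ under SAR converge in probability to $\theta^0$. This proves (i)⇒(ii) in Theorems 4.1 and 4.2. Rejecting when $\sup|\hat g_1|>\delta/2$ gives (ii)⇒(iii).

For Theorem 4.3(i), Lemma 2 and (B1) give $\mathrm E\,\mathcal D_1(\theta_n)\le K(\epsilon_1+1/r)$. Thus $\theta_n\in\hat\Theta$ with probability tending to one. For each $\delta>0$, also with probability tending to one, $\hat\Theta$ lies within $\delta$ of the zero set of $\mathcal D_1^\infty$.

If $\hat\theta_1$ is within $\delta$ of $\theta^0$, we are done. Otherwise it is within $\delta$ of a second zero $\theta^1$. Take $\delta<\|\theta^1-\theta^0\|/4$. For large $n$, the point $\theta_n$ is then more than $2\delta$ from $\hat\theta_1$, and hence so is $\hat\theta_1^*$. So $\hat\theta_1^*$ is not within $\delta$ of $\theta^1$, and must be within $\delta$ of $\theta^0$.

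**Necessity.** For any event $\mathcal E$, the data-processing inequality gives

$$\mathbb P(\mathcal E)\log\frac1{\mathbb P^*(\mathcal E)}\le\mathrm{KL}(\mathbb P,\mathbb P^*)+\log2. \tag{C5}$$

If the divergence stays bounded, then $\mathbb P^*(\mathcal E_n)\to0$ implies $\mathbb P(\mathcal E_n)\to0$.

Let $g^\delta(d)=\delta(1-d)_+$, so that $(0,g^\delta,0)\in\Theta$ for $0\le\delta\le\delta_0$. Suppose that condition (i) of Theorem 4.1 or Theorem 4.2 fails. Along a subsequence, Lemma 4 or Lemma 5, respectively, provides a law $\mathbb P$ with $g_1=0$ and a law $\mathbb P^*$ with $g_1=g^{\delta_0}$ whose divergence is bounded. By (C5), a test whose acceptance probability tends to zero under $\mathbb P^*$ has the same property under $\mathbb P$. So (iii) fails.

For Theorem 4.3(ii), suppose that a list of length $k$ is uniformly consistent while $m^2/n$ stays bounded away from zero along a subsequence. Apply Lemma 5 to $g^\delta$ for $k+1$ distinct values of $\delta\in(0,\delta_0]$. By (C5), under the single law $\mathbb P(0,I_n)$ the distance from the list to each of these $k+1$ parameters tends to zero in probability. This is impossible for a list of $k$ points. ∎

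*Proof of Theorem 4.4.* (i) For $K_1\ge4/\kappa$, we have $e^{-\kappa b/4}\le1/n$. Lemma 2 at frequency zero gives

$$\mathrm E\langle\hat\lambda-\lambda\rangle\le K\big(b^3\sqrt{m^3/n}+1/m\big)^{1/3}.$$

The right side tends to zero and has the stated order, so Markov's inequality gives the claim.

(ii) Apply Lemma 4 with $g=0$ and $g^*=g^\delta$, where $\delta=c_1\min\{1,(m^3/n)^{1/6}\}$. For small $c_1$, both models belong to the stated class and their divergence is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Their values of $\lambda$ differ by at least $\delta/K$. Under one of them, any estimator must therefore err by at least $\delta/(2K)$ with probability at least $1/4$. ∎
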